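\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotics of spiked random features\\ from one leave-one-out identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiked Random Features (sRF) model a two-layer network whose first layer has
taken one large gradient step. Cui et al.\ \cite{cui} used the replica method to
predict the limiting test error and summary statistics of ridge regression on
these features. We give a short, self-contained proof of their result, after
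correcting two normalizations in the printed equations. Once one direction of
the readout is rescaled, a single leave-one-out identity yields all the
statistics. The only fact needed about the random resolvent, besides a norm
bound, is the limit of its normalized traces. The proof covers every spike
strength and every alignment with the target, and it allows discontinuous or
unbounded activations. It also proves conditional Gaussian equivalence for the
test error.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When sample size, width and dimension are proportional, a network with a random
first layer learns only the linear part of its target. One large gradient step
adds a rank-one spike to the weights, and the network can then fit non-linear
functions along that spike \cite{ba,giant}. The main result of Cui et al.\
\cite[Result 3.3]{cui} quantifies this gain for the sRF model through a finite
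system of scalar equations.

Their derivation is not rigorous. Dandi et al.\ \cite{dandi} later gave a random
matrix proof for smooth activations and a spike along the target direction. It
builds a deterministic equivalent of an extended resolvent in several stages.
It is the closest earlier work, and the only earlier proof we know of. In this
paper we work directly with the normal equation of ridge regression, which
makes that construction unnecessary.

\medskip
Our \textbf{main contributions} are as follows.
\begin{itemize}
\item \textbf{A short proof of the sRF asymptotics --} We prove that the summary
statistics and the test error converge to the predicted values. The linear
statistics and the quadratic ones come from the same identity,
equation~\eqref{eq:key}. Only textbook results are used without proof.
\item \textbf{A triangular form of the equations --} The system splits into a
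two-dimensional fixed point and two linear systems. We prove that its solution
is unique.
\item \textbf{Conditional Gaussian equivalence --} The argument uses three
properties of the features. The conditionally Gaussian features of \cite{cui}
share them, so they have the same limits.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setting, Motivation and Related Work}\label{sec:setting}

\paragraph{Setting ---}
Fix a bulk variance $c>0$, a spike strength $r\in\R$, an alignment
$\gamma\in[-1,1]$ and a penalty $\lambda>0$. The rows of $W\in\R^{p\times d}$
are independent and uniform on the sphere of radius $\sqrt c$. The spike $v$
and the target direction $\theta$ are independent of $W$, have norm $\sqrt d$,
and satisfy $v^\top\theta=\gamma d$. An input $x\sim\N(0,I_d)$ has features and
label
\[
\varphi(x)=\sigma(Wx+r\kappa\one_p),\qquad \kappa=v^\top x/\sqrt d,\qquad
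Y=\sigma_\star(\theta^\top x/\sqrt d).
\]
Given a set $\mathcal D$ of $n$ independent samples, the readout is
\begin{equation}\label{eq:erm}
\hat a=\operatorname*{argmin}_{a\in\R^p}\ \frac12\sum_{\mu=1}^n
\Big(Y_\mu-\frac{a^\top\varphi(x_\mu)}{\sqrt p}\Big)^2+\frac\lambda2\|a\|^2 .
\end{equation}
Its test error is $\mathcal E_d=\E_x(Y-\hat a^\top\varphi(x)/\sqrt p)^2$, and
$\epsilon_g=\E_{\mathcal D}\,\mathcal E_d$. We let $d\to\infty$ with
$n/d\to\alpha$ and $p/d\to\beta$ in $(0,\infty)$, and put $\delta=\alpha/\beta$.

No regularity conditions are stated in \cite{cui}. We assume that $\sigma$ and
$\sigma_\star$ are measurable, that
$|\sigma(t)|+|\sigma_\star(t)|\le Ke^{K|t|}$, and that $\sigma$ is not almost
everywhere zero. The activation $\sigma$ is odd in \cite{cui}; we assume this
only when $r=0$.

By rotational invariance we may take $v=\sqrt d\,e_1$ and
$\theta=\sqrt d\,(\gamma e_1+\sqrt{1-\gamma^2}\,e_2)$. Let $\xi=(\kappa,y)$ be
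the first two coordinates of $x$. Then
$Y=\sigma_\star(\gamma\kappa+\sqrt{1-\gamma^2}\,y)$ is a function of $\xi$.

\paragraph{Motivation ---}
The spike creates two difficulties. First, quadratic forms in $\varphi$ do not
concentrate around a constant. They do concentrate given $\kappa$, and as a
result each sample receives an effective weight $1/(1+V(\kappa))$. Second, the
component of $\varphi$ along $\one_p$ has size $\sqrt p$. Rescaling it leaves
one coordinate of the readout almost unpenalized, and the data supply the
missing curvature. With these two points settled, the estimator is the
solution of a weighted population problem plus a fluctuation, whose size we
compute.

\paragraph{Further related works ---}
The spike was identified in \cite{ba}. Conditional Gaussian equivalence comes
from \cite{giant}, and its explicit form from \cite{cui}. Smaller steps and
polynomial features are treated in \cite{moniri,young}. Separating the average
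of the features from their centered part is an idea of \cite{dandi}.

Our tools are classical. The trace computation in Appendix~\ref{app:traces}
follows Bai and Zhou \cite{baizhou}, with sample-dependent weights as in
elliptical models \cite{ek09}. Leave-one-out analysis of the estimator itself
appears in \cite{ek13}. For random features and kernels, related arguments
appear in \cite{louart,schroder,misia}. The estimate on entrywise powers in
Appendix~\ref{app:weights} is El Karoui's \cite{ek10}. Non-Gaussian estimators
are described by a population mean and a fluctuation variance in
\cite{yaakoubi,zhang}, for data whose quadratic forms concentrate around
constants. What this paper adds is the reduction of the spiked problem to these
tools.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Technical Results}

We describe the weights, then the features, then the trained readout. The three
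statements are proved in Appendices~\ref{app:weights}, \ref{app:features}
and~\ref{app:main}.

Norms are Euclidean or operator norms, and $\tr A=\frac1p\Tr A$. The letter $K$
denotes constants independent of $d$. We write $X=O_L(a_d)$ if
$(\E\|X\|^k)^{1/k}=O(a_d)$ for every $k$, and $X=o_L(1)$ if all these moments
tend to zero. Such bounds multiply, by H\"older's inequality. An $O_L(1)$
quantity that tends to zero in probability is $o_L(1)$.

\subsection{Asymptotics of the bulk weights}

Let $\iota=\one_p/\sqrt p$ if $r\ne0$, and $\iota=0$ if $r=0$. Put
\[
P=I_p-\iota\iota^\top,\qquad J=P+p^{-1/2}\iota\iota^\top .
\]
Write row $j$ of $W$ as $(t_j,\sqrt{c-\|t_j\|^2}\,u_j)$, where $t_j\in\R^2$ and
$u_j$ is a unit vector in dimension $d'=d-2$. Let $T\in\R^{p\times2}$ have rows
$t_j$, and set
\[
C=(u_i^\top u_j)_{i,j\le p},\qquad \Omega=c\,PCP,\qquad U=PT .
\]
Let $\nu$ be the Marchenko--Pastur law \cite{mp} of ratio $\beta$ and mean $c$.
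It is the limiting eigenvalue distribution of $cZZ^\top/d$ for a standard
Gaussian $p\times d$ matrix $Z$, and it has an atom at zero when $\beta>1$.

\begin{result}[Bulk weights]\label{res:weights}
With probability tending to one, $\|W\|+\|C\|\le K$. Moreover, in probability,
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\max_j\|t_j\|\to0$;
\item for every continuous $f$, $\tr{f(\Omega)}\to\int f\,d\nu$ and
$U^\top f(\Omega)U\to c\beta\big(\int f\,d\nu\big)I_2$;
\item the entrywise powers of $C$ satisfy
$\|C^{\odot2}-I-\one\one^\top/d'\|\to0$ and
$\sup_{\ell\ge3}\|C^{\odot\ell}-I\|\to0$.
\end{enumerate}
\end{result}

Call a deterministic sequence of matrices $W$ \emph{regular} if it satisfies
this bound and these limits.

\subsection{Conditional moments of the features}

With $h\sim\N(0,c)$, define the following functions of $\kappa$:
\[
\mu_0=\E_h\sigma(h+r\kappa),\qquad
\mu_1=\tfrac1c\E_h[h\,\sigma(h+r\kappa)],\qquad
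\mu_2^2=\E_h[\sigma(h+r\kappa)^2]-\mu_0^2-c\mu_1^2 .
\]
The conditionally Gaussian features of \cite{cui} are
$\varphi^g(x)=\mu_0\one+\mu_1Wx+\mu_2\eta$, where $\eta\sim\N(0,I_p)$ is drawn
afresh for each sample.

\begin{result}[Conditional moments]\label{res:features}
Fix a regular sequence $W$, and let $z=J\varphi(x)$ or $z=J\varphi^g(x)$. Put
\[
\bar z=\mu_0\,\iota+\mu_1U\xi,\qquad \Sigma(\kappa)=\mu_1^2\,\Omega+\mu_2^2\,P .
\]
Then
\begin{enumerate}[label=(\roman*),noitemsep]
\item $u^\top z=O_L(1)$, uniformly over deterministic unit vectors $u$;
\item $\E[z\mid\xi]=\bar z+o_L(1)$ and $\Cov(z\mid\xi)=\Sigma(\kappa)+o_L(1)$;
\item $\frac1pz^\top Az=\tr{A\Sigma(\kappa)}+o_L(1)$, uniformly over
deterministic $A$ with $\|A\|\le1$.
\end{enumerate}
\end{result}

\subsection{Asymptotic characterization of the test error}

With $\Pi^\perp=I_d-e_1e_1^\top$, the summary statistics are
\[
m_d=\frac{\one^\top\hat a}{\sqrt p},\quad
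\zeta_d=\frac{\hat a^\top We_1}{\sqrt p},\quad
\psi_d=\frac{\hat a^\top We_2}{\sqrt p},\quad
q_{1,d}=\frac{\hat a^\top W\Pi^\perp W^\top\hat a}{p},\quad
q_{2,d}=\frac{\|\hat a\|^2}{p}.
\]
Their limits are expressed through scalars $V_1,V_2,m,Q_1,Q_2$, a vector
$s=(\zeta,\psi)$, and conjugate variables marked with hats. We abbreviate
\begin{gather*}
V(\kappa)=\mu_1^2V_1+\mu_2^2V_2,\qquad Q(\kappa)=\mu_1^2Q_1+\mu_2^2Q_2,\qquad
b=Y-\mu_0m-\mu_1s^\top\xi,\\
D(\varrho)=\lambda+\hat V_1\varrho+\hat V_2,\qquad
N(\varrho)=\hat q_1\varrho+\hat q_2+c\beta\|\hat s\|^2 .
\end{gather*}

\begin{result}[Test error asymptotics]\label{res:main}
Consider the following system, where $i=1,2$ and expectations are over
$\xi\sim\N(0,I_2)$:
\begin{align}
\hat V_i&=\delta\,\E\frac{\mu_i^2}{1+V(\kappa)},&
V_1&=\int\frac{\varrho}{D}\,d\nu,& V_2&=\int\frac1D\,d\nu,\label{eq:V}\\
\hat s&=\delta\,\E\frac{\mu_1b\,\xi}{1+V(\kappa)},&
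s&=c\beta V_2\,\hat s,& 0&=\E\frac{\mu_0b}{1+V(\kappa)},\label{eq:s}\\
\hat q_i&=\delta\,\E\frac{\mu_i^2\,(b^2+Q(\kappa))}{(1+V(\kappa))^2},&
Q_1&=\int\frac{\varrho N}{D^2}\,d\nu,& Q_2&=\int\frac N{D^2}\,d\nu.\label{eq:Q}
\end{align}
It has exactly one solution with $V_1,V_2\ge0$. In the setting of
Section~\ref{sec:setting},
\[
(m_d,\zeta_d,\psi_d,q_{1,d},q_{2,d})\to(m,\zeta,\psi,Q_1+\psi^2,Q_2),\qquad
\mathcal E_d\to\E\big[b^2+Q(\kappa)\big].
\]
Here $X_d\to X$ means that $\E_{\mathcal D}\|X_d-X\|$ tends to zero in
probability over $W$. In particular the statistics converge in probability,
and $\epsilon_g$ has the same limit as $\mathcal E_d$. The same limits hold
when $\varphi$ is replaced by $\varphi^g$.
\end{result}

When $r=0$ we have $\mu_0\equiv0$, so $m$ does not enter the equations and its
formula in \cite{cui} reads $0/0$. In that case we set $m=0$ and make no claim
about $m_d$.

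%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion of Main Results}

\subsection{Recovering the replica equations}

We now check that Result~\ref{res:main} is the main result of \cite{cui}. Two
normalizations in the printed statement need correction.

First, the printed equations for $\hat V_i$ and $\hat q_i$ contain a factor
$\rho$, which measures the length of $\Pi^\perp\theta$ and vanishes at
$\gamma=1$. But $V_2$ is a trace of the resolvent of the features, so it cannot
depend on the target. Indeed, the spectral appendix of \cite{cui} gives
\eqref{eq:V} without that factor. The printed system is correct when
$\Pi^\perp\theta$ is rescaled to length $\sqrt d$, that is, with $\rho=1$. We
use this convention. The unscaled overlap
$\hat a^\top W\Pi^\perp\theta/\sqrt{dp}$ equals $\sqrt{1-\gamma^2}\,\psi_d$.
Second, the spectral measure must count all $p$ eigenvalues of $WW^\top$,
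including the zero ones.

The equations of \cite{cui} are written with an assumed joint law of the
eigenvalue $\varrho$ and the coordinates $\tau,\pi$ of $v,\Pi^\perp\theta$ in
the right singular basis of $W$. In the sRF model that basis is Haar
distributed and independent of the spectrum. Hence $\tau^2$ and $\pi^2$
integrate to one, and the integral called $I$ there equals $V_1$.

Put $\Gamma=1-\beta\hat V_1V_1$, $q_1=Q_1+\psi^2$ and $q_2=Q_2$. The formulas
of \cite{cui} for $V_i$, $\hat V_i$, $m$, $\hat q_i$ and $\epsilon_g$ are then
exactly ours. With $\hat s$ defined as in \eqref{eq:s}, the remaining ones read,
after collecting terms,
\begin{gather}
\hat\zeta=\sqrt\beta\,\hat s_1,\qquad
\hat\psi=\sqrt\beta\,(\hat s_2+\hat V_1\psi),\qquad
\zeta=\sqrt\beta\,V_1\hat\zeta/\Gamma,\qquad
\psi=\sqrt\beta\,V_1\hat\psi,\label{eq:cui1}\\
q_1+\zeta^2=\int\frac{\varrho\tilde N}{D^2}d\nu,\qquad
q_2=\int\frac{\tilde N}{D^2}d\nu,\qquad
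\tilde N=\hat q_1\varrho+\hat q_2+
\Big(\frac{\hat\zeta^2}{\Gamma^2}+\hat\psi^2\Big)\varrho .\label{eq:cui2}
\end{gather}
The Marchenko--Pastur equation says that $g(t)=\int(\varrho+t)^{-1}d\nu$
satisfies $1-tg=cg/(1+c\beta g)$ for $t>0$. Viewing the integrals $V_1,V_2$ in
\eqref{eq:V} as functions of $\hat V_1,\hat V_2\ge0$, it becomes the identity
\begin{equation}\label{eq:mp}
\frac1{V_1}=\frac1{cV_2}+\beta\hat V_1 .
\end{equation}
Thus $V_1/\Gamma=cV_2$. So \eqref{eq:cui1} is equivalent to
$s=c\beta V_2\hat s$, and it gives
$\hat\zeta^2/\Gamma^2+\hat\psi^2=\|s\|^2/(\beta V_1^2)$. Differentiate
\eqref{eq:mp} in $\hat V_2$ and in $\hat V_1$, and multiply by $\|s\|^2/\beta$:
\[
\frac{\|s\|^2}{\beta V_1^2}\int\frac{\varrho\,d\nu}{D^2}
=c\beta\|\hat s\|^2\int\frac{d\nu}{D^2},\qquad
\frac{\|s\|^2}{\beta V_1^2}\int\frac{\varrho^2d\nu}{D^2}
=c\beta\|\hat s\|^2\int\frac{\varrho\,d\nu}{D^2}+\zeta^2+\psi^2 .
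\]
These relations turn \eqref{eq:cui2} into the last two equations of
\eqref{eq:Q}. The two systems are therefore equivalent.

\subsection{Why is the proof short?}

Write $\hat a=\sqrt p\,Jw$, and define the deterministic quantities
\begin{equation}\label{eq:bars}
\bar G=\big((\lambda+\hat V_2)I+\hat V_1\Omega\big)^{-1},\qquad
\bar w=m\,\iota+\bar GU\hat s .
\end{equation}
Let $\Delta$ be the error made on a training sample by the estimator fitted
without that sample. Testing the normal equation against a linear function of
$w-\bar w$ gives, for every deterministic symmetric $B$ of bounded norm,
\begin{equation}\label{eq:key}
\E\big[(w-\bar w)^\top B(w-\bar w)\big]
=\delta\,\E\Big[\frac{\Delta^2}{(1+V(\kappa))^2}\,
\tr{B\bar G\Sigma(\kappa)\bar G}\Big]+o(1).
\end{equation}
For $B$ of rank one the right side tends to zero, which gives $m,\zeta,\psi$.
For $B=\Omega$ and $B=P$ the identity gives \eqref{eq:Q}.

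The proof in \cite{dandi} appends the label and the feature averages to the
feature vector. It then finds an equivalent for the resulting resolvent matrix,
first over the data and then over the weights, and extracts the test error from
it. Here the label never enters a resolvent, and no equivalent is needed for
individual entries or for products of resolvents. No central limit theorem or
Lindeberg comparison is used either.

\subsection{What is covered?}

Result~\ref{res:main} holds for all $c,r,\gamma$, so it includes the values that
\cite{cui} associates with a gradient step. Like the result it proves, it
concerns the sRF model, which for proportional batch sizes only approximates
the trained network. The analysis of \cite{dandi} takes $\gamma=1$, a Lipschitz
activation with bounded second and third derivatives, and a bounded Lipschitz
target. It also treats non-uniform spikes, and the trained network for large
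batches, which we do not.

\section*{Conclusion}

The replica prediction for spiked random features follows from three properties
of the features: bounded moments in every direction, known conditional mean and
covariance, and conditional concentration of quadratic forms. Given these, the
normal equation and the Sherman--Morrison formula produce the whole system. A
natural next question is whether the same route handles non-uniform spikes,
where the fixed point becomes matrix-valued.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of Result \ref{res:weights}}\label{app:weights}

\paragraph{Norms and traces.}
Obtain $W$ by rescaling the rows of a standard Gaussian matrix $Z$. The $u_j$
are then the normalized rows of its last $d'$ columns. With probability tending
to one, all row norms are $(1+o(1))\sqrt d$, all entries are $O(\sqrt{\log d})$,
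and $\|Z\|\le2(\sqrt p+\sqrt d)$. This gives the norm bound and (i). It also
shows that $\Omega$ differs from $cZZ^\top/d$ by a matrix of bounded rank plus
one of vanishing norm. The first limit in (ii) follows.

The $t_j$ are i.i.d., centered and independent of $C$. They have covariance
$\frac cdI_2$ and fourth moments $O(d^{-2})$. Put $A=Pf(\Omega)P$. Given $C$,
the matrix $U^\top f(\Omega)U=T^\top AT$ has mean $\frac cd(\Tr A)I_2$, and its
entries have variance $O(\|A\|_F^2/d^2)=O(\|A\|^2/d)$. This proves the second
limit in (ii).

\paragraph{Entrywise powers.}
With probability tending to one,
$\max_{i\ne j}|C_{ij}|\le K\sqrt{(\log d)/d}$. Bounding the norm by the largest
absolute row sum gives
$\sup_{\ell\ge3}\|C^{\odot\ell}-I\|\le p\max_{i\ne j}|C_{ij}|^3\to0$.

For the square, put $X_{ij}=C_{ij}^2-1/d'$ for $i\ne j$, and $X_{ii}=0$. We
must show $\|X\|\to0$. For unit vectors $a,a'$ we have
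$\E[(a^\top u_j)^2(a'^\top u_j)^2]=\frac{1+2(a^\top a')^2}{d'(d'+2)}$. Hence,
for distinct $i,j,k$,
\[
\E[X_{ij}X_{jk}\mid u_i,u_k]=\frac{2X_{ik}}{d'(d'+2)} .
\]
Expand $\E\Tr X^4=\sum\E[X_{ij}X_{jk}X_{kl}X_{li}]$. By the last display, a term
with four distinct indices is $O(d^{-4})\,\E X_{12}^2=O(d^{-6})$. Each of the
other $O(p^3)$ terms is at most $\E X_{12}^4=O(d^{-4})$. So
$\E\|X\|^4\le\E\Tr X^4=O(1/d)$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of Result \ref{res:features}}\label{app:features}

The next inequality is what allows non-smooth activations. The case $k=2$ is a
known decoupling inequality \cite{gm}. The Brownian embedding is the one used
for Brascamp--Lieb inequalities, as in \cite{lehec}.

\begin{lemma}\label{lem:mom}
Let $g\sim\N(0,C)$ with $C_{jj}=1$, let $k\ge2$, and let $f_j(g_j)\in L^k$.
There is a constant $K_k$, depending only on $k$, such that for all $a\in\R^p$,
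\[
\Big\|\sum_ja_j\big(f_j(g_j)-\E f_j(g_j)\big)\Big\|_{L^k}^2
\le K_k\|C\|\sum_ja_j^2\,\|f_j(g_j)\|_{L^k}^2 .
\]
\end{lemma}

\begin{proof}
Let $g=B_1$, where $B$ is a Brownian motion with covariance $C$. Each $B^j$ is
a standard Brownian motion, so It\^o's representation theorem gives
$f_j(g_j)-\E f_j(g_j)=\int_0^1h_j\,dB^j$. Call this martingale $M^j$. The
quadratic variation of $M=\sum_ja_jM^j$ satisfies
\[
[M]_1=\int_0^1\sum_{i,j}a_ih_i\,C_{ij}\,a_jh_j\,dt\le\|C\|\sum_ja_j^2[M^j]_1 .
\]
For a continuous martingale started at zero, $\|M_1\|_{L^k}^2$ and
$\|[M]_1\|_{L^{k/2}}$ agree up to factors depending only on $k$, by the
Burkholder--Davis--Gundy and Doob inequalities \cite{ry}. Take $L^{k/2}$ norms
in the display and apply this fact to $M$ and to each $M^j$.
\end{proof}

We first treat $z=J\varphi$. The vector $g$ with
$g_j=u_j^\top(x_3,\dots,x_d)$ has law $\N(0,C)$ and is independent of $\xi$.
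Given $\xi$, we have $\varphi_j=f_j(g_j)$, which we compare with $f(g_j)$, where
\[
f_j(t)=\sigma\big(\sqrt{c-\|t_j\|^2}\;t+t_j^\top\xi+r\kappa\big),\qquad
f(t)=\sigma(\sqrt c\,t+r\kappa).
\]
Every Gaussian $L^k$ norm of these functions is at most $K_ke^{K\|\xi\|}$.

\paragraph{Mean and moments.}
The Gaussian convolution $F(a,\tau)=\E\,\sigma(a+\sqrt\tau g_1)$ is smooth for
$\tau>0$. For $\tau\in[c/2,c]$, its first and second derivatives are
$O(e^{K|a|})$. At $(r\kappa,c)$ we have $F=\mu_0$ and $\partial_aF=\mu_1$. By
Taylor's formula,
\[
\E[\varphi_j\mid\xi]=F(r\kappa+t_j^\top\xi,\ c-\|t_j\|^2)
=\mu_0+\mu_1t_j^\top\xi+O\big(\|t_j\|^2e^{K\|\xi\|}\big).
\]
Since $\sum_j\|t_j\|^4\le2\|W\|^2\max_j\|t_j\|^2\to0$, we get
$\E[\varphi\mid\xi]=\mu_0\one+\mu_1T\xi+o_L(1)$. Now $\|J-P\|\to0$, and
$\mu_0J\one=\mu_0\iota$ (when $r=0$, because $\mu_0=0$). This proves the first
half of (ii). Together with Lemma~\ref{lem:mom}, applied given $\xi$ with
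$a=Ju$, it proves (i).

\paragraph{Covariance.}
For each fixed $\xi$, $\max_j\|f_j-f\|_{L^2(\N(0,1))}\to0$. This is clear when
$\sigma$ is Lipschitz. The general case follows by approximating $\sigma$ with
Lipschitz functions in $L^2(\N(0,2c))$. Indeed, a constant multiple of that
density dominates the densities of all the arguments of $\sigma$ above.

By dominated convergence, this maximum is $o_L(1)$. Lemma~\ref{lem:mom} with
$k=2$ now gives $\Cov(\varphi-f(g)\mid\xi)=o_L(1)$ and
$\Cov(f(g)\mid\xi)=O_L(1)$. By Cauchy--Schwarz,
$\Cov(\varphi\mid\xi)=\Cov(f(g)\mid\xi)+o_L(1)$.

Let $\hat f_\ell$ be the coefficients of $f$ in the orthonormal Hermite basis
$(H_\ell)$. Then $\hat f_1^2=c\mu_1^2$ and
$\sum_{\ell\ge2}\hat f_\ell^2=\mu_2^2$. The identity
$\E[H_\ell(g_i)H_{\ell'}(g_j)]=\mathbf 1_{\ell=\ell'}C_{ij}^\ell$ and
Result~\ref{res:weights}(iii) give
\[
\Cov(f(g)\mid\xi)=\sum_{\ell\ge1}\hat f_\ell^2\,C^{\odot\ell}
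=c\mu_1^2\,C+\mu_2^2\,I+\hat f_2^2\,\one\one^\top/d'+o_L(1).
\]
Multiply on both sides by $J=P+o(1)$. The third term disappears: $P\one=0$ if
$r\neq0$, and $\hat f_2=0$ by oddness if $r=0$. This completes (ii).

\paragraph{Quadratic forms.}
Put $X=z^\top Az/p$. It is $O_L(1)$ by (i), and
$\E[X\mid\xi]=\tr{A\Sigma(\kappa)}+o_L(1)$ by (ii). It remains to show that
$\E|X-\E[X\mid\xi]|\to0$ uniformly in $A$.

Fix $\varepsilon\in(0,1)$. Choose a bounded Lipschitz $\tilde\sigma$ within
$\varepsilon$ of $\sigma$ in $L^2(\N(0,2c+2r^2))$, and use it to define
$\tilde z$ and $\tilde X$. The preactivations are centered Gaussians whose
variances tend to $c+r^2$ uniformly. So $\E\|z-\tilde z\|^2\le2\varepsilon^2p$
for large $d$, and hence $\E|X-\tilde X|\le K\varepsilon$.

The gradient of $\tilde X$ in $(x_3,\dots,x_d)$ has norm at most
$2\|W\|\operatorname{Lip}(\tilde\sigma)\|\tilde\sigma\|_\infty/\sqrt p$. The
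Gaussian Poincar\'e inequality $\Var F\le\E\|\nabla F\|^2$ \cite{blm} therefore
gives $\Var(\tilde X\mid\xi)=O(1/p)$. Let $d\to\infty$ and then
$\varepsilon\to0$ to obtain (iii).

\paragraph{The Gaussian features.}
Let $W'$ consist of the last $d'$ columns of $W$. By
Result~\ref{res:weights}(i), $W'W'^\top=cC+o(1)$. Given $\xi$, the vector
$\varphi^g$ is Gaussian with mean $\mu_0\one+\mu_1T\xi$ and covariance
$\mu_1^2W'W'^\top+\mu_2^2I$. Properties (i) and (ii) follow on multiplying by
$J$. Poincar\'e's inequality gives $\Var(X\mid\xi)=O_L(1/p)$, which yields
(iii). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of Result \ref{res:main}}\label{app:main}

In Result~\ref{res:weights}(ii) it suffices to test monomials, so regularity
involves countably many limits. Every subsequence therefore has a further
subsequence along which $W$ is almost surely regular. Thus we may fix a regular
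sequence $W$ and prove convergence in $L^1$ over the data. We use the features
only through Result~\ref{res:features}, so the proof covers both $\varphi$ and
$\varphi^g$. Below, (i), (ii) and (iii) refer to that result, and $A,B$ are
deterministic matrices of bounded norm, with $B$ symmetric.

Substitute $\hat a=\sqrt p\,Jw$ in \eqref{eq:erm}. The prediction becomes
$w^\top z$, and
\[
w=G\,\frac1p\sum_\mu Y_\mu z_\mu,\qquad
G=\Big(\Lambda+\frac1p\sum_\mu z_\mu z_\mu^\top\Big)^{-1},\qquad
\Lambda=\lambda P+\frac\lambda p\,\iota\iota^\top .
\]
If $r\ne0$, then $\E\mu_0^2>0$. Indeed, $\mu_0$ is smooth, and its derivatives
at zero are nonzero multiples of the Hermite coefficients of
$\sigma(\sqrt c\;\cdot)$, which do not all vanish.

\subsection{Uniqueness of the solution}\label{app:unique}

Write \eqref{eq:V} as $\mathbf V=\Phi(\mathbf V)$ for $\mathbf V=(V_1,V_2)$, and
read inequalities coordinatewise. The map $\Phi$ is strictly positive and
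nondecreasing. For $t>1$, replacing $\mathbf V$ by $t\mathbf V$ divides each
$\hat V_i$ by at most $t$. Since $\lambda>0$, this gives
$\Phi(t\mathbf V)<t\Phi(\mathbf V)$. If two fixed points had
$t=\max_iV_i'/V_i>1$, then
$\mathbf V'\le\Phi(t\mathbf V)<t\mathbf V$, a contradiction. So \eqref{eq:V} has
at most one solution. Existence is shown in Appendix~\ref{app:traces}.

Given $\mathbf V$, equations \eqref{eq:s} say that $(m,s)$ is a critical point
of the strictly convex quadratic
\[
\delta\,\E\frac{b^2}{1+V(\kappa)}+\frac{\|s\|^2}{c\beta V_2}.
\]
So they have exactly one solution.

Finally, \eqref{eq:Q} has the form $\mathbf Q=M\mathbf Q+\mathbf Q_0$, where
$M$ is a $2\times2$ matrix with nonnegative entries. Since
$\delta\,\E[\mu_i^2V(\kappa)/(1+V(\kappa))^2]\le\hat V_i$,
\[
M\mathbf V\le\int\binom\varrho1\frac{D-\lambda}{D^2}\,d\nu<\mathbf V .
\]
So $M$ has spectral radius less than one, and \eqref{eq:Q} has exactly one
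solution.

\subsection{Bounds on the resolvent and the estimator}

We claim that $G=O_L(1)$ and $w=O_L(1)$. The second bound follows from the
first, because $w^\top G^{-1}w\le\frac1p\sum_\mu Y_\mu^2$ (the minimum in
\eqref{eq:erm} is nonnegative). If $r=0$, then $\|G\|\le1/\lambda$.

If $r\ne0$, put
\[
h_\mu=\iota^\top z_\mu,\qquad S=\frac1p\sum_\mu h_\mu^2,\qquad
R=\frac1p\sum_\mu h_\mu z_\mu .
\]
A sum of $n$ i.i.d.\ centered $O_L(1)$ variables is $O_L(\sqrt n)$, by the
Marcinkiewicz--Zygmund inequality \cite{blm}. So by (i), $S$ and each
coordinate of $R$ lie within $O_L(p^{-1/2})$ of their means, uniformly. Also
$\|\E R\|=\sup_{\|u\|=1}\E[u^\top R]\le K$ by (i). Hence $R=O_L(1)$. By (ii) and
Jensen's inequality, $\liminf\E S\ge\delta\,\E\mu_0^2>0$. So for some $S_0>0$,
$\mathbb P(S<S_0)=O(p^{-k})$ for every $k$.

Now $\|G\|$ is the maximum of $\|u\|^2$ subject to $u^\top G^{-1}u=1$. Any such
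$u$ satisfies
\[
\|Pu\|^2\le1/\lambda,\qquad (\iota^\top u)^2\le p/\lambda,\qquad
S\,|\iota^\top u|=\Big|\frac1p\sum_\mu h_\mu z_\mu^\top u-R^\top Pu\Big|
\le\sqrt S+\frac{\|R\|}{\sqrt\lambda}.
\]
Use the third bound when $S\ge S_0$ and the second otherwise. This proves the
claim.

\subsection{Leaving one sample out}

From now on $(z,Y,\xi)$ denotes the last sample. Let $G_-$ and $w_-$ be computed
without it; they obey the same bounds as $G$ and $w$. Put
\[
\omega=\frac1{1+z^\top G_-z/p}\in(0,1],\qquad \Delta=Y-z^\top w_- .
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
G=G_--\frac\omega pG_-zz^\top G_-,\quad Gz=\omega G_-z,\quad
w=w_-+\frac{\omega\Delta}pG_-z,\quad Y-z^\top w=\omega\Delta .
\end{equation}
By (i), $z=O_L(\sqrt p)$, and $z^\top u=O_L(1)$ whenever $u=O_L(1)$ is
independent of $z$. Therefore $\Delta=O_L(1)$, $w-w_-=O_L(p^{-1/2})$ and
$\tr{A(G-G_-)}=O_L(1/p)$. Likewise,
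\[
w^\top Bw-w_-^\top Bw_-=\frac{2\omega\Delta}p\,z^\top G_-Bw_-
+\frac{\omega^2\Delta^2}{p^2}\,z^\top G_-BG_-z=O_L(1/p).
\]
The Efron--Stein inequality \cite{blm} gives $\Var X\le n\,\E(X-X_-)^2$ when $X$
is symmetric in the samples and $X_-$ does not depend on the last one. So
\begin{equation}\label{eq:conc}
\Var\tr{AG}=O(1/p),\qquad \Var(w^\top Bw)=O(1/p).
\end{equation}
Apply (iii) conditionally on $G_-$, and then use \eqref{eq:conc}. This yields
\begin{equation}\label{eq:quad}
\tfrac1p\,z^\top AG_-z=\tr{A\,\E[G]\,\Sigma(\kappa)}+o_L(1).
\end{equation}

\subsection{Traces of the resolvent}\label{app:traces}

Take any subsequence along which $\E\tr{\Omega G}$ and $\E\tr{PG}$ converge, and
call the limits $V_1,V_2\ge0$. Define $\hat V_i$ by the first equation of
\eqref{eq:V}, and $\bar G$ by \eqref{eq:bars}. By \eqref{eq:quad},
\[
\omega=\bar\omega+o_L(1),\qquad\text{where }\bar\omega=\frac1{1+V(\kappa)} .
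\]
Multiply $I=G\Lambda+\frac1p\sum_\mu Gz_\mu z_\mu^\top$ by $A$ and take expected
traces. By exchangeability, \eqref{eq:loo} and \eqref{eq:quad},
\[
\tr A=\E\tr{AG\Lambda}+\frac np\,\E\Big[\omega\,\frac{z^\top AG_-z}p\Big]
=\E\tr{AG(\Lambda+\hat V_1\Omega+\hat V_2P)}+o(1).
\]
The matrix in parentheses differs from $\bar G^{-1}$ by a bounded matrix of rank
at most one. Replacing $A$ by $\bar GA$ gives
\begin{equation}\label{eq:trace}
\E\tr{AG}=\tr{A\bar G}+o(1).
\end{equation}
Take $A=\Omega$ and $A=P$. By Result~\ref{res:weights}(ii), $(V_1,V_2)$ solves
\eqref{eq:V}. That solution is unique, so these conclusions hold along the whole
sequence. In particular $\E[G]$ may be replaced by $\bar G$ in \eqref{eq:quad}.

\subsection{Proof of the identity \eqref{eq:key}}

Let $(m,s,\hat s)$ solve \eqref{eq:s}, let $\bar w$ be as in \eqref{eq:bars},
and put $\bar H=\Lambda+\delta\,\E[\bar\omega zz^\top]$.

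\paragraph{The population Hessian.}
By (i), $\bar H$ is bounded. Also $\bar H\succeq\lambda P$. When $r\neq0$, (ii)
gives $\iota^\top\bar H\iota\to\delta\,\E[\bar\omega\mu_0^2]>0$. These facts
imply that $\bar H^{-1}$ is bounded. Indeed, unit vectors with
$u^\top\bar Hu\to0$ would satisfy $Pu\to0$. That forces $r\ne0$ and
$u=\pm\iota+o(1)$, a contradiction. By (ii), $\bar H-\bar G^{-1}$ is a bounded
matrix of rank at most three plus a matrix of vanishing norm. The same is then
true of $\bar H^{-1}-\bar G$. So $\bar H^{-1}$ may be replaced by $\bar G$ in
normalized traces.

\paragraph{The population normal equation.}
Since $\Omega$ commutes with $P$, we have $P\bar w=\bar GU\hat s$. By
Result~\ref{res:weights}(ii), $U^\top\bar w\to c\beta V_2\hat s=s$. Hence
$Y-\bar z^\top\bar w=b+o_L(1)$. Condition on $\xi$, and use (ii) and then
\eqref{eq:s}:
\begin{align*}
\delta\,\E[\bar\omega z(Y-z^\top\bar w)]
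&=\delta\,\E[\bar\omega(b\,\bar z-\Sigma(\kappa)\bar w)]+o(1)\\
&=U\hat s-(\hat V_1\Omega+\hat V_2I)\bar GU\hat s+o(1)=\Lambda\bar w+o(1).
\end{align*}
By linearity, for every $u\in\R^p$ and with the same error vector,
\begin{equation}\label{eq:pop}
\delta\,\E[\bar\omega z(Y-z^\top u)]=\Lambda u-\bar H(u-\bar w)+o(1).
\end{equation}

\paragraph{The empirical normal equation.}
Put $\tilde w=w-\bar w$ and $\tilde w_-=w_--\bar w$. Take the inner product of
$\Lambda w=\frac1p\sum_\mu z_\mu(Y_\mu-z_\mu^\top w)$ with $A\tilde w$. By
exchangeability and \eqref{eq:loo}, we have exactly
\[
\E[(A\tilde w)^\top\Lambda w]
=\frac np\,\E[\omega\Delta\,z^\top A\tilde w_-]
+\frac np\,\E\Big[\omega^2\Delta^2\,\frac{z^\top AG_-z}p\Big].
\]
The factors $\Delta$, $z^\top A\tilde w_-$ and $z^\top AG_-z/p$ are $O_L(1)$.
So we may replace $\omega$ by $\bar\omega$ and $n/p$ by $\delta$, at a cost
$o(1)$.

In the first term on the right, integrate over the last sample using
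\eqref{eq:pop} with $u=w_-$. Then replace $w_-$ by $w$. That term becomes
$\E[(A\tilde w)^\top(\Lambda w-\bar H\tilde w)]+o(1)$. In the second term, use
\eqref{eq:quad} and \eqref{eq:trace}. The terms containing $\Lambda w$ cancel,
leaving
\[
\E[\tilde w^\top A^\top\bar H\tilde w]
=\delta\,\E\big[\bar\omega^2\Delta^2\,\tr{A\bar G\Sigma(\kappa)}\big]+o(1).
\]
Choose $A=\bar H^{-1}B$ and replace $\bar H^{-1}$ by $\bar G$ in the trace. This
is \eqref{eq:key}.

\subsection{Summary statistics and test error}

Take $B=uu^\top$ in \eqref{eq:key}, with $u$ deterministic and bounded. The
normalized trace is $O_L(1/p)$, so
\begin{equation}\label{eq:lin}
u^\top w=u^\top\bar w+o_L(1).
\end{equation}
In particular $\iota^\top w=m+o_L(1)$ and $U^\top w=s+o_L(1)$, and the same
holds for $w_-$. By (ii),
\begin{equation}\label{eq:res}
\E[\Delta^2\mid\xi,w_-]
=b^2+\mu_1^2\,w_-^\top\Omega w_-+\mu_2^2\,w_-^\top Pw_-+o_L(1).
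\end{equation}

Take any subsequence along which $\E[w^\top\Omega w]$ and $\E[w^\top Pw]$
converge, and call the limits $Q_1,Q_2$. Define $\hat q_i$ by the first equation
of \eqref{eq:Q}. By \eqref{eq:res},
$\delta\,\E[\bar\omega^2\mu_i^2\Delta^2]\to\hat q_i$. For $B\in\{\Omega,P\}$,
expand $w=\bar w+\tilde w$ in $w^\top Bw$. The cross term vanishes by
\eqref{eq:lin}, so \eqref{eq:key} gives
\[
\E[w^\top Bw]=\hat s^\top U^\top\bar GB\bar GU\hat s
+\tr{B\bar G(\hat q_1\Omega+\hat q_2P)\bar G}+o(1).
\]
By Result~\ref{res:weights}(ii), these two relations converge to the last two
equations of \eqref{eq:Q}. Uniqueness gives convergence along the whole
sequence. By \eqref{eq:conc}, $w^\top\Omega w=Q_1+o_L(1)$ and
$w^\top Pw=Q_2+o_L(1)$.

Equation \eqref{eq:res} holds equally for $w$ and a fresh sample. Averaging it
over $\xi$ shows that $\mathcal E_d\to\E[b^2+Q(\kappa)]$ in $L^1$.

It remains to return to $\hat a/\sqrt p=Jw=Pw+o_L(1)$. When $r\ne0$, we have
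$m_d=\iota^\top w$ exactly. Since
$W\Pi^\perp W^\top=We_2e_2^\top W^\top+cC+o(1)$, we also have, up to $o_L(1)$,
\[
(\zeta_d,\psi_d)=U^\top w,\qquad q_{1,d}=\psi_d^2+w^\top\Omega w,\qquad
q_{2,d}=w^\top Pw .
\]
These converge to the stated limits, which completes the proof. \qed

\end{document}
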